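# On the Counting Complexity of Bounding Quantitative Information Flow in Loop-free Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounding problem of quantitative information flow asks whether a program leaks at most $q$ units of information. Yasuoka and Terauchi proved nine versions of it PP-hard for deterministic loop-free boolean programs. For these programs, with $q$ a rational written in binary, we determine the exact complexity of eight of the nine: two are PP-complete, one is $\mathrm{PP}^{\mathrm{NP}}$-complete, and five are $\mathrm{coNP}^{\mathrm{PP}}$-complete. The ninth is the Shannon-entropy problem under the uniform distribution. We prove that it is $\mathrm{PP}^{\mathrm{NP}}$-hard for every fixed rational $q>0$, even without low security inputs, and that it is in $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$, with no promise on the distance between the flow and $q$. These two bounds do not match. We show, however, that the problem is hard for relativized $\mathrm{PP}^{\mathrm{PP}}$ when programs may call an oracle that provides one fixed table.

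## 1 Introduction

A program that computes on a secret usually reveals something about it through its output. Quantitative information flow assigns a number to this leak, so that a security policy can tolerate small leaks and forbid large ones.

For example, let $H$ be an $n$-bit secret, $L$ an $n$-bit public input, and $O$ the public output.

$$M_1\equiv O:=(H<L)\qquad\qquad M_2\equiv O:=H\ \&\ L$$

The comparison $M_1$ has at most two outputs, and leaks at most one bit of Shannon entropy. The bitwise conjunction $M_2$ leaks $n/2$ bits for uniform inputs, and $n$ bits if the attacker chooses $L$. Measuring a leak may thus involve counting outputs, averaging logarithms, or maximizing over public inputs. We ask what these operations cost.

Yasuoka and Terauchi [19] introduced the *bounding problem*: given $M$ and $q$, decide whether the flow of $M$ is at most $q$. They considered Shannon entropy ($SE$), min entropy ($ME$), guessing entropy ($GE$), two belief-based problems ($BE1$, $BE2$), channel capacity ($CC$), and the maxima of the three entropy measures over all distributions ($SECC$, $MECC$, $GECC$). Their main complexity result is that all nine problems are PP-hard for loop-free boolean programs. This common lower bound does not distinguish the definitions. Their later paper [20, Table 2] lists the complexity of the Shannon problem with a constant bound as unknown.

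Our results are as follows. Programs are deterministic, loop-free and boolean, bounds are rationals in binary, and the distribution is uniform unless it is maximized over.

- The problems for $GE$ and $BE1$ are PP-complete.
- The problem for $ME$ is $\mathrm{PP}^{\mathrm{NP}}$-complete.
- The problems for $CC$, $SECC$, $MECC$, $GECC$ and $BE2$ are $\mathrm{coNP}^{\mathrm{PP}}$-complete when low security inputs are allowed.
- The problem for $SE$ is $\mathrm{PP}^{\mathrm{NP}}$-hard for each fixed $q>0$, and is in $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$ even when $q$ is an input.
- There is a fixed table such that, for every oracle $A$ providing it, the $SE$ problem for programs calling $A$ is $\mathrm{PP}^{\mathrm{PP}^A}$-hard when $q$ is an input.

The last two items take most of the work. We do not obtain a completeness theorem for $SE$.

Section 2 fixes the definitions. Section 3 states the completeness results and Section 4 the results on Shannon entropy. Section 5 discusses consequences, Section 6 reviews related work, and Section 7 concludes. Proofs are in Appendix A.

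## 2 Preliminaries

We write $\log$ for the base-2 logarithm, $[N]$ for $\{0,\dots,N-1\}$, and $U$ for the uniform distribution. Bit strings are identified with integers.

### 2.1 Programs and Their Information Flow

As in [19], programs are built from boolean assignments, sequencing and conditionals. A program has $n$ high security and $n'$ low security variables. Its output $M(h,\ell)$ is the final value of the low security variables on input $(h,\ell)$. It has *no low security inputs* if the output does not depend on $\ell$.

Programs can be evaluated in polynomial time. Conversely, a circuit can be compiled into a program using low security scratch variables that are cleared at the start and the end. Such variables affect none of the quantities below, so we describe programs by their input/output behavior.

For an input distribution $\mu$, the flows $SE[\mu]$, $ME[\mu]$ and $GE[\mu]$ are the uncertainty about $H$ given $L$, minus that given $L$ and $O$. Uncertainty is measured by Shannon, min and guessing entropy respectively. Channel capacity is $CC=\max_\mu SE[\mu]$. The belief-based flow of a run is the negative logarithm of the probability of its output, given its low security input.

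We need only the following closed forms. Let

- $\mathrm{cls}(h,\ell)$ be the number of $h'$ with $M(h',\ell)=M(h,\ell)$;
- $\mathrm{out}(\ell)$ be the number of distinct values of $M(\cdot,\ell)$;
- $\mathrm{dis}(\ell)$ be the number of ordered pairs $(h,h')$ with $M(h,\ell)\ne M(h',\ell)$.

**Lemma 1** (see [19]). *For every program $M$,*

$$
\begin{aligned}
SE[U](M)&=n-2^{-n-n'}\textstyle\sum_{h,\ell}\log \mathrm{cls}(h,\ell),\\
ME[U](M)&=\log\big(2^{-n'}\textstyle\sum_\ell \mathrm{out}(\ell)\big),\\
GE[U](M)&=2^{-n-n'-1}\textstyle\sum_\ell \mathrm{dis}(\ell),\\
BE[\langle U,h,\ell\rangle](M)&=n-\log \mathrm{cls}(h,\ell),\\
CC(M)=\textstyle\max_\mu ME[\mu](M)&=\textstyle\max_\ell\log \mathrm{out}(\ell),\\
\textstyle\max_\mu GE[\mu](M)&=2^{-n-1}\textstyle\max_\ell \mathrm{dis}(\ell).
\end{aligned}
$$

### 2.2 Bounding Problems

An instance consists of a program $M$ and a rational $q>0$, with numerator and denominator in binary.

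- $B_{SE}[U]$, $B_{ME}[U]$, $B_{GE}[U]$ and $B_{CC}$ ask whether the respective flow is at most $q$.
- $B_{BE1}[U]$ asks this of the belief-based flow of a given run $(h,\ell)$, and $B_{BE2}[U]$ asks it of all runs.
- $B_{SECC}$, $B_{MECC}$ and $B_{GECC}$ ask it of $SE[\mu]$, $ME[\mu]$ and $GE[\mu]$ for all $\mu$.

By Lemma 1, $B_{SECC}=B_{MECC}=B_{CC}$.

### 2.3 Counting Classes

Hardness always refers to polynomial-time many-one reductions. We use $\mathrm{P}^{\#\mathrm{P}}=\mathrm{P}^{\mathrm{PP}}$ and the closure of PP under complement, both of which relativize. We also use Toda's theorem $\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm{P}^{\mathrm{PP}}$ [17]. Thus

$$\mathrm{PP}\subseteq\mathrm{PP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{PP}}\subseteq\mathrm{coNP}^{\mathrm{PP}}\subseteq\mathrm{PP}^{\mathrm{PP}}.$$

Throughout, $C(y,w)$ is a circuit with $y,w\in[N]$, where $N=2^m$, and $g(y)=|\{w: C(y,w)\}|$. The next lemma is the circuit form of Torán's quantifier characterizations of these classes, whose proofs relativize.

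**Lemma 2** ([18]).

1. *Deciding whether more than $N/2$ values of $y$ have $g(y)>0$ is $\mathrm{PP}^{\mathrm{NP}}$-complete, as is the complementary problem.*
2. *Deciding whether $g(y)\le N/2$ for all $y$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete.*
3. *For circuits with gates for an oracle $A$, deciding whether more than $N/2$ values of $y$ have $g(y)=N/2$ is $\mathrm{PP}^{\mathrm{PP}^A}$-complete.*

Unused variables preserve all these proportions, so we may assume that $m$ exceeds any given constant.

## 3 Completeness for Loop-free Boolean Programs

The problems in this section were all known to be PP-hard [19]. They fall into three groups.

**Theorem 1.** *$B_{GE}[U]$ and $B_{BE1}[U]$ are PP-complete.*

**Theorem 2.** *$B_{ME}[U]$ is $\mathrm{PP}^{\mathrm{NP}}$-complete. For programs without low security inputs, both $B_{ME}[U]$ and $B_{CC}$ are $\mathrm{PP}^{\mathrm{NP}}$-complete.*

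**Theorem 3.** *$B_{CC}$, $B_{SECC}$, $B_{MECC}$, $B_{GECC}$ and $B_{BE2}[U]$ are $\mathrm{coNP}^{\mathrm{PP}}$-complete. The problem $B_{BE2}[U]$ remains complete if either low security inputs are excluded, or $q$ is fixed to any rational greater than $1$.*

The groups reflect Lemma 1. Guessing entropy counts pairs of runs, each of which is easy to check. Min entropy counts outputs, and recognizing a possible output takes an existential quantifier. The problems of Theorem 3 put a universal quantifier in front of a count. The upper bounds also require rounding $2^q$ exactly, which we do using a bound on linear forms in two logarithms.

## 4 Complexities for the Shannon-entropy-based Definition

### 4.1 Hardness Under a Constant Bound

For a constant bound and no low security inputs, the min-entropy and guessing-entropy problems are coNP-complete [20]. Fixing the bound gives no such relief for Shannon entropy.

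**Theorem 4.** *For every fixed rational $q>0$, deciding $SE[U](M)\le q$ is $\mathrm{PP}^{\mathrm{NP}}$-hard, even for programs without low security inputs.*

Let $\varphi(x)=x\log x$, with $\varphi(0)=0$. The Shannon flow is determined by a sum of terms $\varphi(x)$, one for the size $x$ of each preimage. A suitable *signed* combination of four such terms is nearly the indicator of $g(y)>0$. But a program contributes all its terms with the same sign. The following lemma removes this obstacle.

**Lemma 3.** *Let $X\subseteq[L]$. For $w\in[L]$, define*

$$X^{(w)}=\begin{cases}\{w'\in X: w'<w\}&\text{if }w\in X,\\ X\cup\{0,\dots,w\}&\text{if }w\notin X.\end{cases}$$

*The sizes $|X^{(w)}|$ take each value in $\{0,\dots,L\}\setminus\{|X|\}$ exactly once.*

So the sum of any function over these sizes is a constant minus its value at $|X|$. Membership in $X^{(w)}$ can be tested without knowing $|X|$.

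### 4.2 An Upper Bound

**Theorem 5.** *$B_{SE}[U]\in\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$. The same holds for deciding $SE[U](M_1)\le SE[U](M_2)$.*

The general lower bound on a nonzero difference $|SE[U](M)-q|$ is only doubly exponentially small, so we must work at that precision. The direct approach compares two huge products by Chinese remaindering. It counts once to find preimage sizes, again to multiply them modulo primes, and a third time to combine the residues.

We save a level by never forming the products. We approximate each logarithm by a sum of rationals whose denominators contain only prime powers of polynomial bit length. Summing over the program's inputs and combining the residues then become a single count.

### 4.3 Programs with an Oracle

Let $B^A_{SE}[U]$ be the bounding problem for programs whose expressions may test whether a tuple of variables belongs to a language $A$.

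**Theorem 6.** *There is a language $\Omega$ such that, for every $A$ with $\Omega\in\mathrm{P}^A$, the problem $B^A_{SE}[U]$ is $\mathrm{PP}^{\mathrm{PP}^A}$-hard and belongs to $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}^A}}$. Hardness holds without low security inputs.*

For all these oracles, Theorem 5 is therefore optimal up to randomized Turing reductions. The language $\Omega$ is a table of integers independent of $A$ and of the instance. It supplies a signed combination of values of $\varphi$ that is nearly a positive multiple of the indicator of $g(y)=N/2$.

## 5 Discussion

### 5.1 Quantifying over Distributions

Yasuoka and Terauchi [19] observed that quantifying over all distributions often simplifies verification, notably for a constant bound. When the bound is an input and low security inputs are present, the complexity moves the other way. It rises from PP to $\mathrm{coNP}^{\mathrm{PP}}$ for guessing entropy, and from $\mathrm{PP}^{\mathrm{NP}}$ to $\mathrm{coNP}^{\mathrm{PP}}$ for min entropy.

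In particular, the problems of Theorems 1 and 2 can be solved in polynomial time with an exact model counter. Those of Theorem 3 cannot, unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm{P}^{\mathrm{PP}}$. Also, neither $B_{ME}[U]$ nor $B_{SE}[U]$ is in PP unless $\mathrm{PP}^{\mathrm{NP}}=\mathrm{PP}$, an equality that fails relative to an oracle [3].

### 5.2 The Remaining Gap

The exact complexity of $B_{SE}[U]$ without an oracle remains open. Our table $\Omega$ comes from a pigeonhole argument, and we do not know how to compute its entries efficiently. Theorem 6 therefore does not give $\mathrm{PP}^{\mathrm{PP}}$-hardness for ordinary programs.

## 6 Related Work

The problems, the formulas of Lemma 1 and the lower bounds in Theorem 1 are taken from Yasuoka and Terauchi [19]. Our reductions for Theorems 2 and 3 extend their reductions from MAJSAT.

Chadha and Ummels [6] and Chadha, Kini and Viswanathan [5] study richer languages. With loops and without recursion, the Shannon problem is PSPACE-complete. Viewing the Shannon inequality as a comparison of succinct integers goes back to this line of work. Together with threshold circuits for iterated multiplication [13], that view already places the loop-free problem in the counting hierarchy. The contribution of Theorem 5 is the level.

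Klebanov, Manthey and Muise [14] use projected model counting for information flow, and Chu, Hashimoto and Seki [7] give counting bounds for the leakage of single runs. Fremont, Rabe and Seshia [10] introduce maximum model counting and apply it to leakage with attacker-chosen inputs. The channel-capacity part of Theorem 3 is close to their work. Completeness for $\mathrm{coNP}^{\mathrm{PP}}$ also arises for differential privacy [11] and for bounding the probability of a leaking output [9].

Approximating the entropy of a circuit to within a constant is NISZK-complete [12]. Lovett and Zhang [15] rule out black-box "entropy reversal" in that regime. Lemma 3 is a reversal of a different kind: it is exact, but shrinks entropy differences by an exponential factor.

Several tools are borrowed. Scaling by powers of two to find a sign from residues is used by Allender et al. [1]. Meiburg [16, Appendix K] shows that comparing an exponential sum of polynomial-time computable rationals with a threshold is in $\mathrm{BPP}^{\mathrm{PP}}$, and the last stage of our proof of Theorem 5 solves a problem of that type. Etessami, Stewart and Yannakakis [8] use linear forms in logarithms to compare succinct numbers. The pigeonhole construction in Lemma 10 is classical in the Prouhet–Tarry–Escott problem (see [4]).

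## 7 Conclusion

For deterministic loop-free boolean programs and rational bounds, we have replaced eight of the nine PP-hardness results of [19] by completeness theorems, for three classes. For the ninth, Shannon entropy under the uniform distribution, we have raised the lower bound to $\mathrm{PP}^{\mathrm{NP}}$ at every positive rational constant. We have also given a randomized algorithm with a $\mathrm{PP}^{\mathrm{PP}}$ oracle, and shown that this level is attained relative to every oracle providing a certain fixed table.

## A Proofs

### A.1 Completeness

**Lemma 4.** *For a rational $r\ge0$, the integers $\lfloor2^r\rfloor$ and $\lceil2^r\rceil$ are computable in time polynomial in $r$ and the bit length of $r$.*

*Proof.* This is clear for integer $r$. Otherwise let $r=a/b$, and note that $2^r$ is irrational. The Baker–Wüstholz theorem [2] gives an absolute constant $\kappa$ such that

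$$|a\ln2-b\ln j|\ge\exp\big(-\kappa\ln j\,\ln(a+b)\big)$$

for all integers $a,b\ge1$ and $j\ge2$ for which the left side is nonzero. For $j=1$ the left side is at least $\ln 2$.

For $1\le j\le 2^r+1$ we have $|2^r-j|\ge|r\ln2-\ln j|$. So the distance from $2^r$ to the nearest integer is at least $2^{-p}$, with $p$ polynomially bounded. It suffices to approximate $2^r$ to within $2^{-p-1}$. ∎

The flows $ME[U]$, $CC$ and $BE[\langle U,h,\ell\rangle]$ are at most $n$. For these we may assume $q\le n$, so that Lemma 4 runs in polynomial time.

**Theorem 1.** *$B_{GE}[U]$ and $B_{BE1}[U]$ are PP-complete.*

*Proof.* Hardness is proved in [19]. By Lemma 1, the two conditions are

$$\textstyle\sum_\ell\mathrm{dis}(\ell)\le\lfloor2^{n+n'+1}q\rfloor\qquad\text{and}\qquad\mathrm{cls}(h,\ell)\ge\lceil2^{n-q}\rceil.$$

Each compares a #P function with a polynomial-time computable integer. ∎

**Theorem 2.** *$B_{ME}[U]$ is $\mathrm{PP}^{\mathrm{NP}}$-complete. For programs without low security inputs, both $B_{ME}[U]$ and $B_{CC}$ are $\mathrm{PP}^{\mathrm{NP}}$-complete.*

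*Proof.* The condition is $\sum_\ell\mathrm{out}(\ell)\le\lfloor2^{q+n'}\rfloor$. Its left side counts the pairs $(\ell,o)$ satisfying the NP predicate $\exists h.\,M(h,\ell)=o$. This proves membership.

For hardness, let $S=|\{y:g(y)>0\}|$. On secret $(b,y,w)$, where $b$ is a bit, output

$$\begin{cases}(0,y)&\text{if }b=0\text{ and }C(y,w),\\(1,y)&\text{if }b=1\text{ and }y<N/2-1,\\ \bot&\text{otherwise.}\end{cases}$$

There are exactly $S+N/2$ outputs. Hence $ME[U]\le m$ iff $S\le N/2$, and Lemma 2(1) applies. Finally, $CC=ME[U]$ without low security inputs. ∎

**Theorem 3.** *$B_{CC}$, $B_{SECC}$, $B_{MECC}$, $B_{GECC}$ and $B_{BE2}[U]$ are $\mathrm{coNP}^{\mathrm{PP}}$-complete. The problem $B_{BE2}[U]$ remains complete if either low security inputs are excluded, or $q$ is fixed to any rational greater than $1$.*

*Proof.* By Lemmas 1 and 4, $B_{GECC}$ and $B_{BE2}[U]$ are universal quantifications of PP predicates. The problem $B_{CC}$ asks whether $\mathrm{out}(\ell)\le\lfloor2^q\rfloor$ for all $\ell$. Its inner predicate is in $\mathrm{PP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{PP}}$. This proves membership. For hardness we reduce from Lemma 2(2), with $y$ as the low security input.

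*$CC$, $SECC$ and $MECC$.* On secret $(b,w)$, output $(0,w)$ if $b=0$ and $C(y,w)$, output $(1,w)$ if $b=1$ and $w<N/2-1$, and output $\bot$ otherwise. Then $\mathrm{out}(y)=g(y)+N/2$. Take $q=m$.

*$GECC$.* On secret $(b,w)$, output $b\wedge C(y,w)$. The maximal flow is

$$\max_y \frac{g(y)\,(2N-g(y))}{2N}.$$

The fraction is strictly increasing in $g(y)\in[0,N]$. Take $q=3N/8$, its value at $N/2$.

*$BE2$.* Fix $q>1$. Choose $s=m+O(1)$ so that $T=\lceil2^{s-q}\rceil$ satisfies $T\ge N$ and $2T+N\le2^s$. On secret $z\in[2^s]$, output true iff

$$(z<N\ \wedge\ \neg C(y,z))\quad\text{or}\quad N\le z<T+N/2.$$

The output true has $T+N/2-g(y)>0$ preimages, and false has at least $T$. A run leaks at most $q$ iff its output has at least $T$ preimages. So all runs do iff $g(y)\le N/2$ for all $y$.

To exclude low security inputs, make $y$ secret, append it to the output, and use the bound $q+m$. ∎

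### A.2 The Shannon Lower Bound

A *family* is a collection of sets $X_i$ given by a circuit that decides $z\in X_i$ from bit strings $i$ and $z$. Its *weight* is $W=\sum_i\varphi(|X_i|)$. Empty sets contribute nothing. Combining two families, with a tag on the index, adds their weights.

**Lemma 5.** *From a family of weight $W$, with $n$ bits in $(i,z)$, one can construct in polynomial time a program without low security inputs whose Shannon flow is $n-2^{-n}W$.*

*Proof.* On secret $(i,z)$, output $(0,i)$ if $z\in X_i$, and $(1,i,z)$ otherwise. Outputs of the second kind have one preimage each. Thus $\sum_h\log\mathrm{cls}(h)=W$, and Lemma 1 applies. ∎

*Proof of Lemma 3.* As $w$ runs upwards through $X$, the sizes are $0,\dots,|X|-1$. As it runs upwards through the complement, they are $|X|+1,\dots,L$. ∎

**Lemma 6.** *Let $(X_y)_{y\in[N]}$ be a family of subsets of $[L]$. Let*

$$\psi(x)=\sum_a c_a\,\varphi(\alpha_ax+\beta_a),$$

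*where the integers $c_a$ and $\alpha_a,\beta_a\ge0$ are computed in binary from the bit string $a$ by given circuits. One can construct in polynomial time a family of weight $\Gamma+\sum_y\psi(|X_y|)$, where*

$$\Gamma=N\sum_{a:\,c_a<0}|c_a|\sum_{x=0}^{L}\varphi(\alpha_ax+\beta_a).$$

*Proof.* For a set $X$, let $E_a(X)$ be the disjoint union of $X\times[\alpha_a]$ and $[\beta_a]$. It has size $\alpha_a|X|+\beta_a$.

If $c_a>0$, include $c_a$ copies of $E_a(X_y)$ for each $y$. If $c_a<0$, include $|c_a|$ copies of $E_a(X_y^{(w)})$ for each $y$ and each $w\in[L]$. By Lemma 3, the contribution of a pair $(y,a)$ in the second case is

$$|c_a|\sum_{x=0}^L\varphi(\alpha_ax+\beta_a)+c_a\,\varphi(\alpha_a|X_y|+\beta_a).$$

The index of a set consists of $y$, $a$, $w$ and a copy number in binary. Unused indices receive the empty set. Membership is decided by a circuit of polynomial size. ∎

Lemmas 5 and 6 apply unchanged to circuits with oracle gates.

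**Lemma 7.** *Given integers $\alpha\ge1$, $\beta\ge0$ and $N=2^m$ in binary, and $b$ in unary, the sum $\sum_{x=0}^N\varphi(\alpha x+\beta)$ can be approximated to within $2^{-b}$ in polynomial time.*

*Proof.* Treat $x=0$ and $x=N$ separately, and split the rest into the $m$ blocks $2^s\le x<2^{s+1}$. In a block, write $\alpha x+\beta=z(1+u)$ with $z=3\cdot2^{s-1}\alpha+\beta$. Then $u$ is affine in $x$ and $|u|\le1/3$.

Truncating the series of $\ln(1+u)$ after $p$ terms causes an error of at most $3^{-p}$, so a polynomial $p$ suffices for the whole sum. The truncated block sum is a linear combination of $\log z$ and $\log e$. Its two coefficients are sums, over an interval, of rational polynomials in $x$ of degree at most $p+1$. Faulhaber's formula evaluates them in polynomial time. ∎

**Theorem 4.** *For every fixed rational $q>0$, deciding $SE[U](M)\le q$ is $\mathrm{PP}^{\mathrm{NP}}$-hard, even for programs without low security inputs.*

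*Proof.* We reduce from the question whether $S=|\{y:g(y)>0\}|$ exceeds $N/2$.

*Step 1: a bound depending on the instance.* Let $K=4N$ and

$$\psi(x)=\varphi(2Kx+1)-\varphi(2Kx)-\varphi(Kx+1)+\varphi(Kx).$$

Then $\psi(0)=0$. For $x\ge1$, since $\varphi'(x)=\log x+\log e$,

$$\psi(x)=\int_0^1\log\frac{2Kx+s}{Kx+s}\,ds\ \in\ [1-1/K,\ 1].$$

Hence $S-\frac14\le\sum_y\psi(g(y))\le S$.

Lemma 6, with $X_y=\{w:C(y,w)\}$, gives a family of weight $W=\Gamma+\sum_y\psi(g(y))$. By Lemma 7, compute a rational $\Gamma'$ within $\frac18$ of $\Gamma$. Put $W_0=\Gamma'+N/2+\frac38$. Then $W\ge W_0+\frac14$ if $S>N/2$, and $W\le W_0-\frac14$ otherwise. In both cases $|W-W_0|\le N$.

Let $M$ be the program of Lemma 5, with $n\ge m$ secret bits. Put $q_0=n-2^{-n}W_0$ and $\gamma=2^{-n-2}$. Then $|q_0|\le n+1$, and

$$S>N/2\ \Rightarrow\ SE[U](M)\le q_0-\gamma,\qquad S\le N/2\ \Rightarrow\ SE[U](M)\ge q_0+\gamma.$$

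*Step 2: moving the bound to $q$.* Let $H_2$ be the binary entropy function. Choose $\varepsilon=2^{-s}$, with $s=O(\log n)$, so that $H_2(\varepsilon)+\varepsilon(n+1)\le q/2$. Add $s$ secret bits. Run $M$ if they are all zero, and otherwise output a fresh constant. This program has flow $H_2(\varepsilon)+\varepsilon\,SE[U](M)$.

Put $\rho=q-H_2(\varepsilon)-\varepsilon q_0$ and $d=\lceil2q\rceil$. Then $q/2\le\rho\le3q/2$, so $0<\rho/d\le3/4$.

The function $H_2$ increases from $0$ to $1$ on $[0,\frac12]$. By concavity, its values at consecutive multiples of $2^{-b}$ differ by at most $H_2(2^{-b})$. So for a polynomially large $b$, bisection with approximate evaluations finds in polynomial time an integer $a$ with

$$|d\,H_2(a/2^b)-\rho|<\varepsilon\gamma.$$

Add $d$ fresh $b$-bit secrets $z_1,\dots,z_d$, and append the results of the tests $z_j<a$ to the output. Entropies of independent outputs add, so the final program $M'$ satisfies

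$$SE[U](M')-q=\varepsilon\big(SE[U](M)-q_0\big)+\big(d\,H_2(a/2^b)-\rho\big).$$

This is negative if $S>N/2$ and positive otherwise. ∎

### A.3 The Shannon Upper Bound

For integers $v,j\ge1$, let $a_v(j)=1-v$ if $v$ divides $j$, and $a_v(j)=1$ otherwise. The next lemma accelerates the classical series $\ln v=\sum_j a_v(j)/j$ by averaging its partial sums.

**Lemma 8.** *For integers $v,K\ge1$, let $\pi_k=\binom Kk^2\big/\binom{2K}K$. Then*

$$\Big|\ln v-\sum_{1\le j\le k\le K}\pi_k\frac{a_v(j)}j\Big|\le v^2(2K+1)\,e^{-2K/v^2}.$$

*Proof.* The case $v=1$ is trivial. Otherwise let $\zeta$ range over the $v$-th roots of unity other than $1$. We have $a_v(j)=-\sum_\zeta\zeta^j$ and $\prod_\zeta(1-\zeta)=v$. Therefore

$$\ln v=-\sum_\zeta\int_0^1\frac{\zeta\,dz}{1-\zeta z},\qquad\sum_{j=1}^k\frac{a_v(j)}j=-\sum_\zeta\int_0^1\frac{\zeta\,(1-(\zeta z)^k)}{1-\zeta z}\,dz.$$

Let $P(u)=\sum_{k=0}^K\pi_ku^k$. Vandermonde's identity gives $P(1)=1$. So the difference to be bounded is

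$$-\sum_\zeta\int_0^1\frac{\zeta\,P(\zeta z)}{1-\zeta z}\,dz.$$

If $\operatorname{Re}\zeta\le0$, then $|1-\zeta z|\ge1$. Otherwise $|1-\zeta z|\ge|\operatorname{Im}\zeta|\ge1/v$.

For the numerator, write $\zeta z=\sigma^2$ with $\sigma=\rho e^{i\alpha}$, $0\le\rho\le1$ and $\pi/v\le|\alpha|\le\pi/2$. Extracting a constant Fourier coefficient gives

$$\binom{2K}KP(\sigma^2)=\frac1{2\pi}\int_0^{2\pi}\big((1+\sigma e^{i\theta})(1+\sigma e^{-i\theta})\big)^K\,d\theta.$$

By the inequality of arithmetic and geometric means,

$$|1+\sigma e^{i\theta}|\,|1+\sigma e^{-i\theta}|\le1+\rho^2+2\rho\cos\alpha\cos\theta\le4\cos^2\frac\pi{2v}\le4e^{-2/v^2}.$$

Since $\binom{2K}K\ge4^K/(2K+1)$, we get $|P(\zeta z)|\le(2K+1)e^{-2K/v^2}$. Summing over the fewer than $v$ roots finishes the proof. ∎

**Lemma 9.** *Given $k$, a prime $r$ and a power $r^d$ in binary, one can compute in $\mathrm{FP}^{\mathrm{PP}}$ the exponent $\nu$ of $r$ in $k!$ and the residue of $k!/r^\nu$ modulo $r^d$.*

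*Proof.* Legendre's formula gives $\nu$. For odd $r$, the units modulo $r^d$ form a cyclic group. An NP oracle lets us factor its order and find a generator. For $r=2$, the group is the direct product of the subgroups generated by $-1$ and $5$.

Each unit thus has a unique vector of at most two exponents, which can be verified in polynomial time. Take these vectors for the $r$-free parts of $1,\dots,k$. The sum of each coordinate is a #P function: guess $j\le k$ and its vector, verify the vector, and produce as many accepting paths as the value of the coordinate. Raising the generators to these sums gives the residue. ∎

**Theorem 5.** *$B_{SE}[U]\in\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}}}$. The same holds for deciding $SE[U](M_1)\le SE[U](M_2)$.*

*Proof.* Let $q=a/b$. By Lemma 1, $SE[U](M)\le q$ iff

$$b\sum_{h,\ell}\ln\mathrm{cls}(h,\ell)-2^{n+n'}(bn-a)\ln2\ \ge\ 0.$$

Comparing two programs gives an inequality of the same shape. So it suffices to find the sign of

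$$\Lambda=\sum_x e_x\ln v_x,$$

where the integers $e_x$ and $v_x\ge1$ are computable from the instance and $x$ in $\mathrm{FP}^{\mathrm{PP}}$. Let $V=2^s\ge4$, with $s$ polynomial in the input length, bound the number of indices and all $|e_x|$ and $v_x$.

We have $|\Lambda|\le V^3$. Also, $\Lambda$ is the logarithm of a ratio of positive integers that are at most $2^{V^3}$. Hence

$$\Lambda=0\quad\text{or}\quad|\Lambda|\ge2^{-V^3}.\tag{1}$$

Put $T=V^4$, $K=V^7$ and $B=V^{23}$.

*Step 1: integer approximations at every scale.* For $0\le t\le T$, consider the rationals

$$Y=Y(t,x,j,k)=2^t\,e_x\,a_{v_x}(j)\,\pi_k/j\qquad(1\le j\le k\le K).$$

For fixed $t$ there are at most $VK^2$ of them. By Lemma 8, their sum differs from $2^t\Lambda$ by at most

$$2^{V^4}V^4(2V^7+1)e^{-2V^5}\le1.$$

The denominator of $Y$ divides $j\binom{2K}K$. Every prime power dividing $\binom{2K}K$ is at most $2K$, by Legendre's formula. So the denominator has only prime factors $r\le2K$, and every prime power dividing it is at most $2K^2$.

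For a prime $r$, let $\{Y\}_r$ be the unique rational in $[0,1)$ whose denominator is a power of $r$ and for which $Y-\{Y\}_r$ has denominator prime to $r$. Then $Y-\sum_{r\le2K}\{Y\}_r$ is an integer. Define the integer

$$Z_t=\sum_{x,j,k}\Big(Y-\sum_{r\le2K\text{ prime}}\{Y\}_r\Big).$$

It satisfies

$$|Z_t-2^t\Lambda|\le1+2VK^3\le B.\tag{2}$$

*Step 2: residues.* Let $p>14B$ be a prime of polynomial bit length. We claim that $Z_t\bmod p$ is computable in polynomial time with a $\mathrm{PP}^{\mathrm{PP}}$ oracle.

A nonzero $Y$ is a product and quotient of $2^t$, a constant number of factorials, and a constant number of integers of polynomial bit length. For a prime $r$, write $Y=r^\nu u$, with the numerator and denominator of $u$ prime to $r$. By Lemma 9, we can compute in $\mathrm{FP}^{\mathrm{PP}}$ both $\nu$ and the residue of $u$ modulo any power of $r$ of polynomial bit length.

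If $\nu\ge0$, then $\{Y\}_r=0$. Otherwise $r^{-\nu}\le2K^2$ and $\{Y\}_r=(u\bmod r^{-\nu})/r^{-\nu}$. The same computation at the prime $p$ gives $Y\bmod p$. All denominators are invertible modulo $p$, because $p>2K$.

Thus each term $Y$ and $-\{Y\}_r$ has a residue in $[p]$ computable in $\mathrm{FP}^{\mathrm{PP}}$ from its indices. The sum of all these residues is a $\#\mathrm{P}^{\mathrm{PP}}$ function, and it is congruent to $Z_t$. This proves the claim.

*Step 3: the sign.* Call $t$ *small* if $|Z_t|\le2B$. Call a prime *bad* if it divides a nonzero $Z_t-z$ with $0\le t\le T$ and $z$ an integer, $|z|\le2B$. There are $V^{O(1)}$ such numbers, each with $V^{O(1)}$ bits, so there are $V^{O(1)}$ bad primes. For a large enough constant $c$, sampling $cs$-bit numbers yields, in polynomial time and with probability at least $2/3$, a prime $p>14B$ that is not bad. For this prime, $t$ is small iff $Z_t$ is congruent to an integer in $[-2B,2B]$.

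By (2), $0$ is small. By (1), (2) and $2^{V^4-V^3}>3B$, the index $T$ is small iff $\Lambda=0$. If $T$ is not small, use bisection, keeping a small left endpoint and a non-small right endpoint. After $O(s)$ tests we have a small $t$ such that $t+1$ is not small.

By (2), $2^t|\Lambda|\le3B$, so $2B<|Z_{t+1}|\le7B$. The residue modulo $p$ therefore determines $Z_{t+1}$. By (2) again, its sign is that of $\Lambda$. ∎

### A.4 Hardness with an Oracle

**Lemma 10.** *For all sufficiently large $m$, put $N=2^m$, $R=N^2/2$ and $D=N^9$. There are integers $c_a$, for $a\in[2D]$, with $\sum_a|c_a|\le D^2$, and an integer $1\le K\le2D/R$, such that*

$$F(x)=\sum_ac_a\,\varphi(x+a)$$

*has the following properties.*

1. *$F$ is positive and decreasing on $[1,\infty)$, and $1/D\le F(1)\le D^4$.*
2. *$F(x)\le D^5F(x+1)$ for all $x\ge1$.*
3. *$F(KR+K)\le F(KR)/(8N)$.*

*Proof.* Let $k=N^3$, so that $D=k^3$. For $I\subseteq[D]$, the vector of power sums $(\sum_{a\in I}a^j)_{0\le j<k}$ takes at most $(2D)^{k^2}<2^D$ values. So two distinct subsets have the same vector. Subtract their generating polynomials and divide by the largest possible power of the variable. We obtain a polynomial $f$ of degree less than $D$, with coefficients in $\{0,\pm1\}$ and $f(0)\ne0$, that vanishes to order at least $k$ at $1$.

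Define $c_a$ by $f(z)^2=\sum_ac_az^a$. Then $\sum_a|c_a|\le D^2$. For $x>0$,

$$F(x)=\frac1{\ln2}\int_0^\infty f(e^{-t})^2\,e^{-xt}\,\frac{dt}{t^2}.\tag{3}$$

Indeed, both sides have second derivative $\frac1{\ln2}\sum_ac_a/(x+a)$, and both tend to $0$ as $x\to\infty$. For the left side, this limit holds because $(1-z)^2$ divides $f^2$, so $F$ is a combination of second differences of $\varphi$.

By (3), $F$ is positive and decreasing, and by Hölder's inequality it is log-convex. We have $F(1)\le D^2\varphi(2D)\le D^4$. Also $|f(z)|\ge\frac12$ for $0\le z\le\frac13$. So (3) bounds $F(2)$ below by an absolute positive constant, which exceeds $1/D$ for large $m$. This gives property 1. Log-convexity gives $F(x)/F(x+1)\le F(1)/F(2)\le D^5$, which is property 2.

For property 3, Taylor's theorem gives $|f(e^{-t})|\le D(Dt)^k/k!$ for $t\ge0$. Substituting in (3),

$$F(4D)\le\frac{2D^{2k+2}(2k-2)!}{k!^2\,(4D)^{2k-1}}\le8D^3\,4^{-k}.\tag{4}$$

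Suppose that property 3 fails for each of $K=1,2,4,\dots,2D/R$. By log-convexity, for each such $K$,

$$\frac{F(2KR)}{F(KR)}\ge\Big(\frac{F(KR+K)}{F(KR)}\Big)^R\ge(8N)^{-R}.$$

Multiplying these inequalities and using properties 1 and 2, we get

$$F(4D)\ge D^{-1-5R}(8N)^{-R\log(4D)}=2^{-O(N^2m^2)}.$$

Since $k=N^3$, this contradicts (4) for large $m$. ∎

**Theorem 6.** *There is a language $\Omega$ such that, for every $A$ with $\Omega\in\mathrm{P}^A$, the problem $B^A_{SE}[U]$ is $\mathrm{PP}^{\mathrm{PP}^A}$-hard and belongs to $\mathrm{BPP}^{\mathrm{PP}^{\mathrm{PP}^A}}$. Hardness holds without low security inputs.*

*Proof.* The proof of Theorem 5 uses the program only to compute $\mathrm{cls}(h,\ell)$, so it relativizes. For hardness we reduce from Lemma 2(3). Let $S=|\{y:g(y)=N/2\}|$. Use the notation of Lemma 10, and put $\eta=F(KR)$.

*Step 1: detecting balanced counts.* Let $X_y=\{(w,w'):C(y,w)=C(y,w')\}$, viewed as a subset of $[N^2]$. Then

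$$|X_y|=g(y)^2+(N-g(y))^2=R+2(g(y)-N/2)^2.$$

Put $\psi(x)=F(Kx)=\sum_ac_a\varphi(Kx+a)$ and $\Sigma=\sum_y\psi(|X_y|)$. Properties 1 and 3 give

$$S\eta\le\Sigma\le(S+\tfrac18)\eta.\tag{5}$$

Lemma 6 yields a family of weight $\Gamma+\Sigma$, where $\Gamma$ depends only on $m$.

*Step 2: making the threshold an integer.* Let

$$\Theta=\Gamma+\frac{N+1}2\,\eta+D^7\sum_{j=1}^{6D}\varphi(j).$$

There is an absolute integer constant $\kappa$ such that $Q=N^\kappa\ge\Theta$. Write $Q-\Theta=2b+\rho$, with $b$ a nonnegative integer and $0\le\rho<2$.

Expand $\rho$ greedily in the decreasing sequence $F(1),\dots,F(KR+K)$. By Lemma 10, we obtain integers $0\le d_x\le D^5$ with

$$\rho=\sum_{x=1}^{KR+K}d_xF(x)+\delta,\qquad0\le\delta<F(KR+K)\le\eta/8.$$

Since $KR+K\le4D$, expanding each $F(x)$ writes $\rho-\delta$ as $\sum_{j=1}^{6D}e_j\varphi(j)$, with integers $|e_j|\le D^7$.

Add to the family $b$ sets of size $2$, and $D^7+e_j\ge0$ sets of size $j$ for each $1\le j\le6D$. As $\varphi(2)=2$, the total weight $W$ satisfies

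$$W-Q=\Sigma-\frac{N+1}2\,\eta-\delta.$$

By (5), this is at least $3\eta/8$ if $S>N/2$, and at most $-3\eta/8$ otherwise.

*Step 3: the table.* For each large $m$, fix one choice of the integers $K$, $b$, $(c_a)$ and $(e_j)$. They depend on neither $C$ nor $A$. Each has $O(m)$ bits and an index of $O(m)$ bits. Let $\Omega$ list their bits, with $m$ written in unary.

If $\Omega\in\mathrm{P}^A$, then circuits with $A$-gates that compute these integers can be constructed in polynomial time. So can the whole family. Pad its elements with bits required to be zero, which preserves the weight, until $2^n>Q$. Then $q=n-2^{-n}Q$ is a positive rational computable in polynomial time. The program of Lemma 5 has flow at most $q$ iff $W\ge Q$, that is, iff $S>N/2$. ∎
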